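# A short proof of the weak invariance principle for perturbed empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n$ be the empirical measure of an i.i.d. sample from a law $P$ on $\mathbb R^k$, and let $\mu_n$ be probability measures converging weakly to the unit mass at zero. Yukich (1989) proved a weak invariance principle for $\mu_n*P_n-P$ over a translation invariant $P$-Donsker class, assuming that small translations are uniformly small in $L^2(P)$ and that the bias is $o(n^{-1/2})$. We derive this theorem, under the same hypotheses, from one pathwise inequality and Lévy's reflection argument. No Gaussian comparison theorem, entropy bound or moment estimate is used. We also give a direct proof of the accompanying strong law for uniformly bounded classes admitting finite covers by small continuous brackets.

*AMS Subject Classifications:* Primary 60F17; Secondary 60B12, 60F15.

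invariance principles ∗ perturbed empirical measures ∗ Donsker classes ∗ Lévy's inequality

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from a Borel law $P$ on $\mathbb R^k$, with empirical measures $P_n:=n^{-1}\sum_{j\le n}\delta_{X_j}$. Given probability measures $\mu_n\xrightarrow{w}\delta_0$, the perturbed empirical measure is $\tilde P_n:=\mu_n*P_n$. Its distribution function was studied by Winter (1973) and Yamato (1973). Yukich (1989) indexed $\tilde P_n-P$ by a class $\mathscr F$ of Borel functions and obtained a strong law and a weak invariance principle.

The main purpose of this note is to reprove the invariance principle, Theorem 4.2 below. The original proof splits the error into a coupling term, a bias term and a Gaussian term, and treats small and large translations of the last one separately. The two resulting estimates use maximal inequalities together with the Fernique–Slepian lemma, Fernique's comparison theorem, Sudakov's minoration and the integrability of Gaussian suprema.

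We keep Yukich's splitting and, like him, use Lévy's inequality. The simplification is to bound the effect of all translations, small and large, by a single norm $N_\delta$ which does not depend on the perturbing measure. A normalized sum of independent copies of a centered Gaussian process has exactly the law of one copy. Lévy's inequality for $N_\delta$ therefore reduces the theorem to the fact that $N_\delta(z)\to0$ as $\delta\downarrow0$ for a *single sample path* $z$. This replaces both estimates and all the Gaussian inequalities behind them.

Later work concerns the central limit theorem for $n^{1/2}(\tilde P_n-P)$, without the maximum over partial sums that appears in the invariance principle; see Yukich (1992), van der Vaart (1994) and Giné and Nickl (2008). The approach of the last two papers to Donsker classes rests on the permanence of the Donsker property under closed convex hulls. It allows signed kernels and a weaker continuity condition, which are not treated here. The usual passage from a central limit theorem to partial sums applies a maximal inequality for nonmeasurable processes to a modulus of continuity (van der Vaart and Wellner, 2023, Theorem 2.12.1; see also Scholze and Steland, 2024). Our use of $N_\delta$ is in the same spirit, but it needs neither convex hulls nor nonmeasurable maximal inequalities.

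Section 2 contains notation and Lévy's inequality, with its proof. Section 3 treats the strong law and is not needed for Section 4, which proves the invariance principle. The two theorems carry the same numbers as in Yukich (1989).

We write $Pf:=\int f\,dP$, $f_x(y):=f(x+y)$ and $|z|_{\mathscr F}:=\sup_{f\in\mathscr F}|z(f)|$. Outer probability is denoted by $\Pr^*$. The Donsker hypothesis is used in the form in which Yukich states it.

**Definition 1.1.** Let $\mathscr F\subset\mathscr L^2(P)$, and let $G_P$ be the centered Gaussian process on $\mathscr F$ with covariance $P(fg)-Pf\,Pg$. The class $\mathscr F$ is *$P$-Donsker* if, on a probability space carrying the $X_j$, there are independent copies $Y_j$ of $G_P$ with the following properties. Their paths are bounded, and uniformly continuous for the pseudometric $\operatorname{Var}_P(f-g)^{1/2}$. Moreover, with
$$S_m:=\sum_{j\le m}Y_j,\qquad W_m:=m(P_m-P)-S_m,$$
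one has
$$R_n:=n^{-1/2}\max_{m\le n}|W_m|_{\mathscr F}\xrightarrow{\Pr^*}0. \tag{1.1}$$

This is equivalent to the definition through the uniform central limit theorem (Dudley and Philipp, 1983; Dudley, 1985). It is also exactly the unperturbed case $\mu_n=\delta_0$ of the conclusion to be proved.

## 2. Preliminary results

For $\delta>0$, let $\mathscr M_\delta$ be the set of Borel probability measures $\mu$ on $\mathbb R^k$ with
$$\mu\{x:\|x\|>\delta\}\le\delta .$$
If $\mu_n\xrightarrow{w}\delta_0$, then for each $\delta>0$ we have $\mu_n\in\mathscr M_\delta$ for all large $n$. Nothing else about weak convergence will be used.

The following inequality is classical (see Ledoux and Talagrand, 1991, Proposition 2.3).

**Lemma 2.1** (Lévy). *Let $Y_1,\dots,Y_n$ be independent symmetric processes with paths in a vector space $U$ of real functions, and let $S_m:=\sum_{j\le m}Y_j$. Let $N$ be a seminorm on $U$ which is a measurable function of countably many coordinates. Then for $t>0$,*
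$$\Pr\Big\{\max_{m\le n}N(S_m)>t\Big\}\le 2\Pr\{N(S_n)>t\}.$$

**Proof.** Let $A_m$ be the event that $m$ is the first index with $N(S_m)>t$. On $A_m$, at least one of $S_n$ and $2S_m-S_n$ has seminorm greater than $t$, since their average is $S_m$. Changing the signs of $Y_{m+1},\dots,Y_n$ interchanges these two processes and preserves both $A_m$ and the joint law. Hence $\Pr(A_m)\le2\Pr(A_m\cap\{N(S_n)>t\})$. Now sum over $m$. □

## 3. Bracketing and the strong law for perturbed empirical processes

The strong law follows from the bracketing argument of Blum (1955) and DeHardt (1971), once the brackets are widened to absorb small translations. Only the strong law for real random variables is needed.

**Theorem 3.1** (Yukich, 1989). *Suppose that $|f|\le1$ for all $f\in\mathscr F$. Suppose also that for every $\varepsilon>0$, $\mathscr F$ is covered by finitely many brackets $\{f:g\le f\le h\}$ with $g,h$ continuous and $P(h-g)\le\varepsilon$. If $\mu_n\xrightarrow{w}\delta_0$, then $|\tilde P_n-P|_{\mathscr F}\to0$ a.s.*

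**Proof.** Fix $\varepsilon$ and such a cover, and truncate the endpoints at $\pm1$. For each bracket put
$$g^-(y):=\min_{\|x\|\le\delta}g(x+y),\qquad h^+(y):=\max_{\|x\|\le\delta}h(x+y).$$
By bounded convergence we may choose $\delta\le\varepsilon$ so that $P(h^+-g^-)\le2\varepsilon$ for every bracket. If $g\le f\le h$ and $\mu_n\in\mathscr M_\delta$, then
$$P_ng^--2\delta\le\tilde P_nf\le P_nh^++2\delta,\qquad Pg^-\le Pf\le Ph^+ .$$
Thus for large $n$,
$$|\tilde P_n-P|_{\mathscr F}\le4\varepsilon+\max_u|(P_n-P)u|,$$
where $u$ runs over the finitely many functions $g^-,h^+$. The maximum tends to zero a.s. Let $\varepsilon$ decrease to zero along a sequence. □

## 4. The weak invariance principle for perturbed empirical processes

Put $e_P(f,g):=(P(f-g)^2)^{1/2}$. Throughout this section $\mathscr F$ is $P$-Donsker, is translation invariant ($f_x\in\mathscr F$ for all $f\in\mathscr F$ and $x\in\mathbb R^k$), and satisfies
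$$\lim_{x\to0}\ \sup_{f\in\mathscr F}e_P(f,f_x)=0. \tag{4.1}$$
These are Yukich's hypotheses. The class need not be uniformly bounded.

For a probability measure $\mu$, define the bias and the approximation error by
$$b(\mu):=\sup_{f\in\mathscr F}\Big|\int(Pf_x-Pf)\,d\mu(x)\Big|,\qquad d_m(\mu):=\big|m(\mu*P_m-P)-S_m\big|_{\mathscr F}.$$
Either quantity is taken to be infinite if one of its integrals does not exist.

Let $U$ be the space of bounded, $e_P$-uniformly continuous real functions on $\mathscr F$. It contains the paths of the $Y_j$, since $\operatorname{Var}_P(f-g)\le e_P(f,g)^2$. For $\delta>0$ define a norm on $U$ by
$$N_\delta(z):=\sup_{f\in\mathscr F,\ \|x\|\le\delta}|z(f_x)-z(f)|+2\delta|z|_{\mathscr F}.$$
By (4.1),
$$N_\delta(z)\downarrow0\quad\text{as }\delta\downarrow0,\qquad\text{for every }z\in U. \tag{4.2}$$

There is no difficulty with measurability. Since $L^2(P)$ is separable, both suprema in $N_\delta$ can be restricted to countable sets not depending on $z\in U$. Also, (4.1) applied to $f_x\in\mathscr F$ shows that $x\mapsto f_x$ is $e_P$-continuous, so $x\mapsto z(f_x)$ and $x\mapsto Pf_x$ are continuous. Finally, we discard the set on which some $|W_m|_{\mathscr F}$ is infinite, which is null by (1.1).

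**Proposition 4.1.** *For every $m\ge1$, $\delta>0$ and $\mu\in\mathscr M_\delta$ with $b(\mu)<\infty$,*
$$|d_m(\mu)-m\,b(\mu)|\le|W_m|_{\mathscr F}+N_\delta(S_m). \tag{4.3}$$

**Proof.** The function $x\mapsto f(x+X_j)-Pf_x$ is bounded, because $W_{j-1}$, $W_j$ and $Y_j$ are (with $W_0:=0$). Hence $f$ is $\mu*P_m$-integrable, and
$$
\begin{aligned}
m(\mu*P_m-P)(f)-S_m(f)={}&m\int(Pf_x-Pf)\,d\mu(x)+\int W_m(f_x)\,d\mu(x)\\
&+\int\big(S_m(f_x)-S_m(f)\big)\,d\mu(x).
\end{aligned}
$$
The first term on the right has supremum norm $m\,b(\mu)$. The second is at most $|W_m|_{\mathscr F}$ in absolute value, by translation invariance. The third is at most $N_\delta(S_m)$ in absolute value: the ball $\|x\|\le\delta$ contributes at most the first term of the norm, and its complement at most the second. □

**Theorem 4.2** (Yukich, 1989). *Let $\mathscr F$ be a translation invariant $P$-Donsker class satisfying (4.1). If $\mu_n\xrightarrow{w}\delta_0$ and $n^{1/2}b(\mu_n)\to0$, then*
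$$D_n:=n^{-1/2}\max_{m\le n}\Big|m(\mu_n*P_m-P)-\sum_{j\le m}Y_j\Big|_{\mathscr F}\xrightarrow{\Pr^*}0 .$$

**Proof.** Fix $\delta>0$. For large $n$, (4.3) applies to $\mu_n$ and gives
$$D_n\le n^{1/2}b(\mu_n)+E_n(\delta),\qquad E_n(\delta):=R_n+n^{-1/2}\max_{m\le n}N_\delta(S_m). \tag{4.4}$$
The centered Gaussian processes $n^{-1/2}S_n$ and $Y_1$ have the same covariance, so $N_\delta(n^{-1/2}S_n)$ has the law of $N_\delta(Y_1)$. By Lemma 2.1, for every $\varepsilon>0$,
$$\Pr{}^*\{E_n(\delta)>2\varepsilon\}\le\Pr{}^*\{R_n>\varepsilon\}+2\Pr\{N_\delta(Y_1)>\varepsilon\}.$$
The first term on the right tends to zero as $n\to\infty$, by (1.1). The second does not involve $n$ and tends to zero as $\delta\downarrow0$, by (4.2). Therefore
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \Pr{}^*\{E_n(\delta)>2\varepsilon\}=0, \tag{4.5}$$
and the theorem follows from (4.4). □

### Further consequences

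Since $E_n(\delta)$ does not involve the perturbing measure, the proof gives somewhat more. Part (i) below is also contained in Yukich (1989). Part (iii) is the alternative formulation, with $\mu_m$ in place of $\mu_n$, which that paper sets aside as technically harder.

**Corollary 4.3.** *Let $\mathscr F$ be a translation invariant $P$-Donsker class satisfying (4.1).*

(i) *If $\mu_n\xrightarrow{w}\delta_0$, $b(\mu_n)<\infty$ and $D_n\xrightarrow{\Pr^*}0$, then $n^{1/2}b(\mu_n)\to0$.*

(ii) *Let the $\mu_n$ be random, with arbitrary dependence on the observations. If $\Pr^*\{\mu_n\notin\mathscr M_\delta\}\to0$ for each $\delta>0$ and $n^{1/2}b(\mu_n)\xrightarrow{\Pr^*}0$, then $D_n\xrightarrow{\Pr^*}0$.*

(iii) *If the $\mu_n$ are as in Theorem 4.2 and every $b(\mu_n)$ is finite, then*
$$n^{-1/2}\max_{m\le n}\big|m(\tilde P_m-P)-S_m\big|_{\mathscr F}\xrightarrow{\Pr^*}0 .$$

**Proof.** (i) For large $n$, (4.3) with $m=n$ gives $n^{1/2}b(\mu_n)\le D_n+E_n(\delta)$. Apply (4.5).

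(ii) Inequality (4.4) holds wherever $\mu_n\in\mathscr M_\delta$ and $b(\mu_n)<\infty$. Apply (4.5).

(iii) Choose $m_0$ so that $\mu_m\in\mathscr M_\delta$ for $m>m_0$. Every probability measure lies in $\mathscr M_1$, so (4.3) bounds the quantity in question by
$$E_n(\delta)+n^{-1/2}\max_{m\le m_0}N_1(S_m)+n^{-1/2}\max_{m\le n}m\,b(\mu_m).$$
The middle term is a fixed finite random variable divided by $n^{1/2}$. The last term tends to zero because $m\,b(\mu_m)$ is finite and $o(m^{1/2})$. Apply (4.5). □

**Remark.** Lemma 2.1 is the only maximal inequality used above, and the theorem itself implies a maximal bound. Take $P=\frac12(\delta_0+\delta_1)$, let $\mathscr F$ consist of the translates of $\cos\pi y$, and let $\mu_n=(1-a_n)\delta_0+a_n\delta_{1/2}$ with $a_n\in[0,1]$, $a_n\to0$. The hypotheses hold with zero bias. Evaluation at $\cos\pi y$ gives
$$a_n\,n^{-1/2}\max_{m\le n}\Big|\sum_{j\le m}(-1)^{X_j}\Big|\le D_n+R_n .$$
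As $a_n$ may tend to zero arbitrarily slowly, Theorem 4.2 implies that the maximum of a simple random walk is $O(n^{1/2})$ in probability.
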